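\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hsi}{\hat{\sigma}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Confidence bands of minimum area and minimum width for exponential distribution functions under progressive type-II censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a progressively type-II censored sample from the two-parameter exponential distribution, the confidence bands of smallest area and of smallest maximum width are determined among all equivariant bands based on the maximum likelihood estimator. For every sample size and confidence level, they are essentially unique, have exact coverage, and are strictly better in the respective criterion than the six bands of Bedbur and Mies. No other band, equivariant or not, has a smaller worst-case standardized area or width. At all levels of at least $75\%$, the minimum area band is also minimax for the expected standardized area. Whenever an optimal band has finite area, its boundaries are characterized by an explicit system of ordinary differential equations. For a standard data set, the smallest area reported so far is reduced by more than $13\%$.

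\textbf{Keywords:} confidence band; convex measure; finite sample inference; Kolmogorov distance; minimaxity; progressive censoring
\end{abstract}

\section{Introduction}

A life test is progressively type-II censored if a prescribed number of surviving units is withdrawn after each observed failure; see \cite{BalCra}. Such tests often yield only a few failure times. Statements about the whole lifetime distribution should therefore be exact in finite samples and as tight as the data permit.

There are two classical ways to obtain a parametric confidence band for a cumulative distribution function (cdf). One may unite the graphs of all cdfs whose parameters lie in a confidence region \cite{Kan,CheIle}; the resulting coverage probabilities are studied in \cite{HonEscMee,MieBed}. Alternatively, one may invert a Kolmogorov-Smirnov type statistic \cite{KanSri}. Both methods were applied to complete exponential samples in \cite{SriKanWha}.

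The closest earlier work is that of Bedbur and Mies \cite{BedMie}, who derive six exact bands under progressive censoring. The bands $B_1$ and $B_2$ stem from trapezoidal confidence regions, $B_3$ stems from a confidence region of minimum area, and $B_4,B_4',B_4''$ are a Kolmogorov-Smirnov type band and two trimmed versions. They are ranked by area and by maximum width on a data set, where $B_4''$ comes first in both respects. How small either quantity can be is not determined there.

The present work solves both optimization problems. It rests on three properties of Minkowski combinations of confidence regions in the $(\mu,\sigma)$-plane. The area of the associated band is linear, a bound on its \emph{vertical} width is a family of linear constraints, and a negative power of the coverage probability is convex. Both problems are thus convex. We show that their solutions are unique, describe them by differential equations, and prove lower bounds that hold for arbitrary bands. We also show that each of the six bands in \cite{BedMie} can be improved in both criteria at once.

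Bands of small average width have been studied in normal linear regression by Hoel \cite{Hoe} and by Naiman \cite{Nai}, who finds weights for which given bands are optimal. Nonparametric survival bands of approximately minimal area are provided by \cite{TraChe}. The general tools used below are known. They are Borell's inequality \cite{Bor} with its equality case \cite{Dub,MilRot}, Aleksandrov's variational method as developed for weighted Minkowski problems in \cite{Liv,HuaXiZha,KryLan}, and the Hunt-Stein averaging argument \cite{Kie}. The use of a Brunn-Minkowski type inequality to prove uniqueness also follows \cite{Liv,HuaXiZha,KryLan}.

The paper is organized as follows. Section \ref{s:model} fixes the model. Section \ref{ss:opt} contains the main optimality results, and Sections \ref{ss:area} and \ref{ss:width} describe the two optimal bands. A data example follows in Section \ref{s:data}, extensions in Section \ref{s:ext}, and a summary in Section \ref{s:con}. All proofs are in the appendix.

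\section{Progressively type-II censored order statistics}\label{s:model}

Let $1<m\le n$, and let $X_{1:m:n}\le\dots\le X_{m:m:n}$ be progressively type-II censored order statistics with censoring scheme $(R_1,\dots,R_m)$ from
\[F_{\bvt}(x)=1-\exp\{-(x-\mu)/\sigma\},\qquad x>\mu,\]
where $\bvt=(\mu,\sigma)\in\Theta=\R\times(0,\infty)$ is unknown. With $\gamma_j=\sum_{i\ge j}(R_i+1)$, the maximum likelihood estimator $\hat{\bvt}=(\hmu,\hsi)$ is
\[\hmu=X_{1:m:n},\qquad \hsi=\frac1m\sum_{j=2}^m\gamma_j(X_{j:m:n}-X_{j-1:m:n}).\]
It is complete and sufficient, and
\[Y_1=m\hsi/\sigma\sim\Gamma(m-1,1),\qquad Y_2=n(\hmu-\mu)/\sigma\sim\Gamma(1,1)\]
are independent; see \cite{BalCra}, Section 12. We write $G_k$ for the cdf of $\Gamma(k,1)$.

We work with the pivot $Z=((\hmu-\mu)/\hsi,\ \sigma/\hsi)$. Its distribution $\nu$ has the bounded density
\begin{equation}\label{eq:f}
f(a,s)=\frac{n\,m^{m-1}}{(m-2)!}\,s^{-m-1}\exp\Big\{-\frac{m+na}{s}\Big\}
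\end{equation}
on $H=[0,\infty)\times(0,\infty)$. For $z=(a,s)\in H$, let $\Phi_z=F_{(-a,s)}$. Then
\[F_{\bvt}(\hmu+\hsi x)=\Phi_Z(x)\qquad\text{and}\qquad\Phi_z(st-a)=1-e^{-t},\quad t\ge0.\]

\section{Optimal confidence bands for the baseline cdf}

As in \cite{BedMie}, a confidence band is a random set $B\subseteq\R^2$ whose vertical sections are intervals. It has level $1-p$ if $P_{\bvt}(\operatorname{graph}F_{\bvt}\subseteq B)\ge1-p$ for all $\bvt\in\Theta$, and exact level $1-p$ if equality always holds. Let $A(B)$ be its area and $W(B)$ the supremum of the lengths of its vertical sections. We admit empty sections and additional randomization. Area, width and the indicator of coverage are assumed to be jointly measurable in all their arguments. Throughout, $p\in(0,1)$ is fixed.

We call $B$ \emph{pivotal} if $B=\{(\hmu+\hsi x,y):(x,y)\in B_0\}$ for a non-random set $B_0$. These are the equivariant bands based on $\hat{\bvt}$, and they include all bands of \cite{BedMie}.

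\subsection{Existence, Uniqueness, and Optimality}\label{ss:opt}

A realization of a band \emph{covers} $z\in H$ if it contains the curve $\{(\hmu+\hsi x,\Phi_z(x)):x\in\R\}$. For convex $K\subseteq H$, let $B(K)$ be the pivotal band formed by the union of these curves over $z\in K$. For any non-empty $K\subseteq H$ and $t\ge0$, put
\begin{gather*}
u_K(t)=\sup_{(a,s)\in K}(st-a),\qquad l_K(t)=\inf_{(a,s)\in K}(st-a),\\
L(K)=\int_0^\infty(u_K(t)-l_K(t))e^{-t}\,dt,\qquad D(K)=\sup_{z,z'\in K}\|\Phi_z-\Phi_{z'}\|_\infty .
\end{gather*}
The functions $u_K$ and $l_K$ are linear under Minkowski combinations of sets. The first lemma expresses both criteria through them.

\begin{lemma}\label{la:lin}
\begin{itemize}
\item[(a)] If a realization of $B$ covers all points of $K$, then $A(B)\ge\hsi L(K)$ and $W(B)\ge D(K)$. Both are equalities if $K$ is convex and $B=B(K)$.
\item[(b)] For $w\in(0,1)$, let $T(t)=T_w(t)=-\ln(e^{-t}-w)$. Then $D(K)\le w$ if and only if
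\begin{equation}\label{eq:lin}
u_K(t)\le l_K(T(t))\qquad\text{for all }0\le t<-\ln w.
\end{equation}
\end{itemize}
\end{lemma}

The main result is as follows. Closedness is meant relative to $H$.

\begin{theorem}\label{th:main}
Among the closed convex sets $K\subseteq H$ with $\nu(K)\ge1-p$, exactly one set $K_A$ minimizes $L$, and exactly one set $K_W$ minimizes $D$. Let $\ell_p\in(0,\infty)$ and $w_p\in(0,1)$ be the minima, and let $B_A=B(K_A)$ and $B_W=B(K_W)$.
\begin{itemize}
\item[(i)] Both bands have exact level $1-p$, with $A(B_A)=\ell_p\hsi$ and $W(B_W)=w_p$.
\item[(ii)] Every pivotal band $B$ of level $1-p$ satisfies, for every sample with $\hsi>0$,
\[A(B)\ge A(B_A)\qquad\text{and}\qquad W(B)\ge W(B_W).\]
Equal areas imply $B=B_A$ up to a Lebesgue null set. Equal widths imply that the closure of $B$ contains $B_W$.
\item[(iii)] Let $B$ be any band of level $1-p$ and $c$ a constant. If $A(B)\le c\hsi$ almost surely for all $\bvt$, then $c\ge\ell_p$. If $W(B)\le c$ almost surely for all $\bvt$, then $c\ge w_p$.
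\end{itemize}
\end{theorem}

The known bands never attain these bounds, and none of them is an optimal compromise between the two criteria.

\begin{theorem}\label{th:strict}
Let $B$ be one of the bands $B_1,B_2,B_3,B_4,B_4',B_4''$ of \cite{BedMie}, calibrated to exact level $1-p$. Then there is a pivotal band $B'$ of level $1-p$ such that, for every sample with $\hsi>0$,
\[A(B_A)\le A(B')<A(B)\qquad\text{and}\qquad W(B_W)\le W(B')<W(B).\]
\end{theorem}

\subsection{The Minimum Area Band}\label{ss:area}

\begin{theorem}\label{th:area}
There is exactly one triple of a constant $\kappa>0$ and continuous curves $z_\pm=(a_\pm,s_\pm):[0,\infty]\to H$ such that
\begin{gather}
z_\pm'(t)=\pm\frac{\kappa e^{-t}}{f(z_\pm(t))}\,(t,1),\qquad 0<t<\infty,\label{eq:odeA}\\
a_+(0)=a_-(\infty)=0,\qquad z_+(\infty)=z_-(0),\qquad s_-(\infty)\le s_+(0),\label{eq:bcA}\\
G_{m-1}\Big(\frac m{s_-(\infty)}\Big)-G_{m-1}\Big(\frac m{s_+(0)}\Big)+\frac\kappa n\int_0^\infty(s_+-s_-)e^{-t}\,dt=1-p.\label{eq:levA}
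\end{gather}
The set $K_A$ is the convex hull of the two curves. The lower $(+)$ and upper $(-)$ boundaries of $B_A$ are
\[t\mapsto\big(\hmu+\hsi\,[ts_\pm(t)-a_\pm(t)],\ 1-e^{-t}\big),\qquad t\ge0,\]
continued by zero to the left.
\end{theorem}

To compute $B_A$, one chooses the two numbers $\kappa$ and $s_+(0)$, integrates first $z_+$ and then $z_-$, and solves the two equations $a_-(\infty)=0$ and (\ref{eq:levA}). Any solution with $s_-(\infty)\le s_+(0)$ is the global optimum, and no simulation is needed.

Theorem \ref{th:main}(iii) concerns the worst case over samples. A band with non-constant $A(B)/\hsi$ might still be smaller on average. At the usual confidence levels, this is impossible in the minimax sense.

\begin{theorem}\label{th:mean}
There is a number $\tau=\tau(m,n)$ with $0<\tau\le\frac34(1-\frac1m)$ such that, if $1-p\ge\tau$, every band $B$ of level $1-p$ satisfies
\[\sup_{\bvt\in\Theta}\frac{E_{\bvt}A(B)}{\sigma}\ \ge\ \frac{m-1}{m}\,\ell_p .\]
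The band $B_A$ attains this value at every $\bvt$. If $1-p<\tau$, some randomized band violates the inequality.
\end{theorem}

\subsection{The Minimum Width Band}\label{ss:width}

If $w_p\ge1/2$, adding the ray spanned by $(\ln2,1)$ to a set does not affect (\ref{eq:lin}) with $w=w_p$. By uniqueness, $K_W$ is then unbounded and $B_W$ has infinite area. We derive the boundaries only in the remaining case $w_p<1/2$.

The unknowns are numbers $w\in(0,1/2)$, $0\le t_1<t_2<-\ln w$ and $\lambda\ge0$ with $\lambda t_1=0$, and curves $z_\pm=(a_\pm,s_\pm):[t_1,t_2]\to H$. With $T=T_w$, the differential equations are
\begin{equation}\label{eq:odeW}
z_+'=\frac{r}{f(z_+)}(t,1),\qquad z_-'=-\frac{r}{f(z_-)}(T,1),\qquad r=\frac{s_-T''}{1/f(z_+)+T'/f(z_-)}.
\end{equation}
The boundary conditions are
\begin{equation}\label{eq:bcW}
\begin{gathered}
s_+=T's_-\quad\text{and}\quad ts_+-a_+=Ts_--a_-\quad\text{at }t=t_1,\\
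a_+(t_1)=a_-(t_2)=0,\qquad z_+(t_2)=z_-(t_1)+\lambda\,(T(0),1).
\end{gathered}
\end{equation}
With $Q(s)=G_{m-1}(m/s)$, the level condition is
\begin{multline}\label{eq:levW}
Q(s_-(t_2))-Q(s_+(t_1))+\frac1n\int_{t_1}^{t_2}(s_+-s_-)\,r\,dt\\
-(1-w)^n\big[Q(s_-(t_1))-Q(s_+(t_2))\big]=1-p.
\end{multline}

\begin{theorem}\label{th:width}
The system (\ref{eq:odeW})--(\ref{eq:levW}) has a solution if and only if $w_p<1/2$. The solution is then unique, $w=w_p$, and $K_W$ is the convex hull of the two curves. With $x(t)=ts_+(t)-a_+(t)$, the vertical section of $B_W$ at $\hmu+\hsi x$ is
\[\begin{cases}
[\Phi_{z_+(t_1)}(x),\ \Phi_{z_+(t_2)}(x)],& x\le x(t_1),\\
[1-e^{-t},\ 1-e^{-t}+w_p],& x=x(t),\ t_1\le t\le t_2,\\
[\Phi_{z_+(t_2)}(x),\ \Phi_{z_-(t_2)}(x)],& x\ge x(t_2).
\end{cases}\]
\end{theorem}

Thus $B_W$ has constant width on a central interval and is bounded by exponential cdfs outside of it.

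\section{Data Example}\label{s:data}

We use the insulating fluid data of \cite{VivBal} at level $90.25\%$, as in \cite{BedMie}. Here $m=8$, $n=19$, $\hmu=.19$ and $\hsi=8.635$. So that the gain can be checked without a numerical solver, we bound the optimal values by means of two polygons. If a polygon has horizontal sections $[\alpha(s),\beta(s)]$, its $\nu$-measure is
\[\int\frac{y^6e^{-y}}{6!}\Big(e^{-19\,\alpha(8/y)\,y/8}-e^{-19\,\beta(8/y)\,y/8}\Big)\,dy.\]
The exponents are piecewise linear in $y$, so the integral is elementary.

The quadrilateral $K$ with vertices $(0,.5)$, $(.35,1)$, $(.35,2.2)$, $(0,2.2)$ has
\[\nu(K)\approx.91968-.00862-.00713\approx.9039,\qquad L(K)=1.55+e^{-.7}/2<1.7983.\]
Hence $A(B_A)<15.53$. The triangle $K'$ with vertices $(0,.575)$, $(0,2.2)$, $(9.6,16)$ has
\[\nu(K')\approx.90868+.01923-.02428\approx.9036.\]
The Kolmogorov distances between its vertices are $.4594$, $.4571$ and $.4512$. By Lemma \ref{la:lin}(b), $D(K')$ is the largest of them. Hence $w_p<.46$, and Theorem \ref{th:width} applies. Table \ref{tab} shows the comparison. The area drops by more than $13\%$, while the gain certified for the width is modest.

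\begin{table}[h]
\centering\small
\begin{tabular}{c|rrrrrr|rr}
\toprule
$B$&$B_1$&$B_2$&$B_3$&$B_4$&$B_4'$&$B_4''$&$B_A$&$B_W$\\\midrule
$W(B)$&.54&.57&.59&.50&.50&.47&&$<.46$\\
$A(B)$&20.59&27.53&18.87&$\infty$&18.70&17.90&$<15.53$&\\
\bottomrule
\end{tabular}
\caption{Values reported in \cite{BedMie} and upper bounds for the optimal bands.}\label{tab}
\end{table}

\section{Generalizations and Extensions}\label{s:ext}

\subsection{Sequential Order Statistics}
The proofs use $n$ only as a positive constant in (\ref{eq:f}). All theorems therefore hold for sequential and generalized order statistics \cite{Kam} with known parameters $\gamma_1,\dots,\gamma_m>0$, once $n$ is replaced by $\gamma_1$.

\subsection{Transformed Exponential Families}
Let the baseline cdf be $F_{\bvt}\circ g$ for a known increasing bijection $g:(0,\infty)\to\R$. The choice $g=\ln$ gives the Pareto family. A transformation of the abscissa does not change vertical widths, so the statements on $W$ carry over after $g$ is applied to the data. The statements on $A$ hold for the area measured by $dg(x)\,dy$.

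\section{Conclusion}\label{s:con}

For both criteria used in \cite{BedMie}, an essentially unique best pivotal band exists at every sample size and level. It has exact coverage, is strictly better than the known bands, and cannot be beaten in the worst case by any other band. The minimum area band, and the minimum width band when $w_p<1/2$, are the unique solutions of explicit boundary value problems. At levels of at least $75\%$, the former is also minimax for the expected area. Whether $B_W$ is minimax for the expected width remains open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{la:lin}}
(a) Let $t>0$ and $l_K(t)<x<u_K(t)$. Then $\Phi_z(x)<1-e^{-t}<\Phi_{z'}(x)$ for some $z,z'\in K$. Since vertical sections are intervals, $(\hmu+\hsi x,1-e^{-t})\in B$. Integration over $y=1-e^{-t}$ gives the bound on $A(B)$. For $B=B(K)$, the horizontal section at this height contains at most the two endpoints in addition. The claims on $W$ follow from the definitions.

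(b) Let $z=(a,s)$ and $z'=(a',s')$. The inequality $\Phi_{z'}(x)\le\Phi_z(x)+w$ is trivial where $\Phi_z(x)\ge1-w$, and for $x<-a$ it follows from the case $x=-a$. It therefore holds everywhere if and only if it holds at $x=st-a$ for $0\le t<-\ln w$. There its right-hand side is $1-e^{-T(t)}$, so it reads $st-a\le s'T(t)-a'$. \qed

\subsection{Auxiliary Results}

\paragraph{Convexity.} The function $f^{-1/(m+1)}$ is a multiple of $s\exp\{(m+na)/((m+1)s)\}$. This is the perspective of the exponential function composed with an affine map, so it is convex on $H$. It is affine on a segment only if $(m+na)/s$ is constant there, and then it is not constant on that segment. Hence $1/f$ is strictly convex.

By Borell's theorem (\cite{Bor}, Theorem 3.2), convexity of $f^{-1/(m+1)}$ implies, with $k=m-1$,
\begin{equation}\label{eq:bor}
\nu((1-\theta)K_0+\theta K_1)^{-1/k}\le(1-\theta)\nu(K_0)^{-1/k}+\theta\,\nu(K_1)^{-1/k}
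\end{equation}
for $0<\theta<1$ and convex $K_0,K_1\subseteq H$ of positive measure. If equality holds, then $K_1=\rho K_0+b$ up to null sets for some $\rho>0$ and $b\in\R^2$, and $f(\rho z+b)/f(z)$ is constant almost everywhere on $K_0$; see \cite{Dub,MilRot} and \cite{KryLan}, Proposition 2.2.

In that case, differentiating the logarithm of the ratio in $a$ gives $b_2=0$. The ratio is then $\rho^{-m-1}\exp\{[m-(m+nb_1)/\rho]/s\}$. So $nb_1=m(\rho-1)$ and $\nu(K_1)=\rho^{1-m}\nu(K_0)$. Equal measures thus force $\rho=1$ and $b=0$. For closed convex sets, we conclude that
\begin{equation}\label{eq:mid}
K_0\ne K_1,\ \ \nu(K_0)=\nu(K_1)>0\quad\Longrightarrow\quad\nu\big(\tfrac12K_0+\tfrac12K_1\big)>\nu(K_0).
\end{equation}

\paragraph{First variation.} A convex body is a compact convex set with interior points. Let $h_K$ denote its support function. Functions on the unit circle are extended to $\R^2$ by positive homogeneity, so that $u_K(t)=h_K(-1,t)$ and $l_K(t)=-h_K(1,-t)$. Put $v_0=(-1,0)$.

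Extend $f$ continuously to $\R^2$, evenly in $a$ and by zero for $s\le0$. Let $S_K$ be the image of the measure $f\,d(\text{length})$ on $\partial K$ under the outer unit normal. For continuous $\varphi$, let
\[K[\varepsilon\varphi]=\{z:\langle z,v\rangle\le h_K(v)+\varepsilon\varphi(v)\text{ for all }v\}.\]
Aleksandrov's variational formula for continuous densities (\cite{KryLan}, Section 2) states that
\begin{equation}\label{eq:var}
\frac{d}{d\varepsilon}\int_{K[\varepsilon\varphi]}f(z)\,dz\,\Big|_{\varepsilon=0}=\int\varphi\,dS_K .
\end{equation}
The integral on the left equals $\nu(K[\varepsilon\varphi])$ as long as this set lies in $\{a\ge0\}$. For convex bodies $K,K'\subset H$, take $\varphi=h_{K'}-h_K$ and differentiate (\ref{eq:bor}) at $\theta=0$ to obtain
\begin{equation}\label{eq:tan}
\nu(K')^{-1/k}\ge\nu(K)^{-1/k}-\frac1k\,\nu(K)^{-1-1/k}\int(h_{K'}-h_K)\,dS_K .
\end{equation}

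\paragraph{Shrinking.} Let $K\subset H$ be a convex body of area $|K|$, let $z_0=(a_0,s_0)\in K$, and put $K^\delta=(1-\delta)K+\delta z_0$ for $0<\delta<1$. Then
\begin{equation}\label{eq:shr}
L(K^\delta)=(1-\delta)L(K),\quad D(K^\delta)<D(K),\quad\nu(K^\delta)\ge\nu(K)-2\delta|K|\sup f.
\end{equation}
Only the second claim needs an argument. On compact sets the suprema defining $D$ are attained, so $w=D(K)\in(0,1)$. If $D(K^\delta)=w$, then (\ref{eq:lin}) for $K^\delta$ would be an equality at some $t$. However, $l_{K^\delta}(T(t))-u_{K^\delta}(t)\ge\delta s_0(T(t)-t)>0$.

\paragraph{Averaging.} Let $\zeta$ consist of the randomization and the vector $((X_{j:m:n}-\hmu)/\hsi)_j$. It is ancillary and, by Basu's theorem, independent of $\hat{\bvt}$. Every band is a function of $(\hat{\bvt},\zeta)$.

Let $\pi_N$ be the normalized restriction of $\pi=d\mu\,d\sigma/\sigma$ to $\Theta_N=[-N^2,N^2]\times[1,N]$. Let $\mathbb P_N$ be the law of $(\hat{\bvt},\zeta,Z)$ when $\bvt$ is drawn from $\pi_N$, and let $\mathbb Q_N=\pi_N\otimes\text{law}(\zeta)\otimes\nu$. For fixed $Z=(a,s)$, the map $\hat{\bvt}\mapsto\bvt=(\hmu-a\hsi,s\hsi)$ preserves $\pi$. The preimage of $\Theta_N$ differs from $\Theta_N$ by a set of $\pi$-measure $O(N^2)$, whereas $\pi(\Theta_N)=2N^2\ln N$. By dominated convergence in $Z$,
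\begin{equation}\label{eq:tv}
\|\mathbb P_N-\mathbb Q_N\|_{\mathrm{TV}}\to0,\qquad N\to\infty.
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}
Let $M$ stand for $L$ or $D$. By the definition of $L$ and Lemma \ref{la:lin}(b), $M$ is unchanged by passing to the closed convex hull. It is also unchanged by translations along the $a$-axis.

\emph{Selection.} Suppose that $\liminf\nu(K_j)\ge1-p$ and $\limsup M(K_j)\le c$. We may take the $K_j$ convex. A subsequence converges in the Painlev\'e-Kuratowski sense to a closed convex set (\cite{RocWet}, Chapter 4); let $K$ be its intersection with $H$. Along this subsequence, $\limsup1_{K_j}\le1_K$ on $H$, so $\nu(K)\ge1-p$. Moreover, $u_K\le\liminf u_{K_j}$ and $l_K\ge\limsup l_{K_j}$. Fatou's lemma, respectively (\ref{eq:lin}), gives $M(K)\le c$.

Thus minimizers exist. Large compact rectangles show that $\ell_p<\infty$ and $w_p<1$. Both minima are positive, since a minimizer has interior points.

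\emph{Uniqueness.} Every minimizer $K$ satisfies
\begin{equation}\label{eq:wall}
\nu(K)=1-p\qquad\text{and}\qquad\inf_{(a,s)\in K}a=0.
\end{equation}
Indeed, if $\nu(K)>1-p$, then $K$ contains a convex body of measure greater than $1-p$, and (\ref{eq:shr}) contradicts minimality. If $\inf a>0$, a translation to the left gives a minimizer of larger measure. If there were two minimizers, the closure of their Minkowski average would be a minimizer by linearity of $u_K$ and $l_K$. By (\ref{eq:mid}), it would violate (\ref{eq:wall}).

\emph{Parts (i) and (ii).} Let $B$ be pivotal of level $1-p$, and let $\tilde K$ be the set of points it covers. Its coverage probability is $\nu(\tilde K)\ge1-p$, so Lemma \ref{la:lin}(a) gives both inequalities in (ii). If one of them is an equality, the closed convex hull of $\tilde K$ is the respective minimizer, and $\nu(\tilde K)=1-p$ by (\ref{eq:wall}). Applied to $B_A$ and $B_W$, this proves (i).

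In the case of equal areas, the proof of Lemma \ref{la:lin}(a) shows that $B$ contains $B_A$ up to a null set, so the two agree up to a null set. In the case of equal widths, $\tilde K$ has full measure in $K_W$ and is therefore dense in it. Hence the closure of $B$ contains $B_W$.

\emph{Part (iii).} The event that $B$ covers $Z$ and obeys the assumed bound has $\mathbb P_N$-probability at least $1-p$. Under $\mathbb Q_N$, the band is independent of $Z$. By (\ref{eq:tv}) and Fubini's theorem, some realization obeying the bound covers a set $K_N$ with $\nu(K_N)\ge1-p-o(1)$. Lemma \ref{la:lin}(a) gives $M(K_N)\le c$, and the selection step completes the proof. \qed

\subsection{Proof of Theorem \ref{th:strict}}
Let $K\subseteq H$ be the set covered by $B$, so that $\nu(K)=1-p$, and let $w=D(K)$. We first find an edge of $K$ whose outer normal $v$ has positive distance from all directions $(-1,t)$ and $(1,-T(t))$ occurring in (\ref{eq:lin}). If $w=1$, there are no such directions.

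For $B_1$, $B_2$ and $B_3$, the set $K$ is the standardized version of $C_1$, of $C_2$, and of the comprehensive convex hull $C_3\cup\Delta$ of $C_3$, respectively; see \cite{BedMie}, Section 3.1 and the proof of Lemma 3.3. These are convex bodies. In the notation used there, they have edges on $\sigma=\sigma_{q_1}$, $\mu=\mu_{q_2}$ and $\sigma=Z_0$. The normals in the $(a,s)$-plane are $(0,1)$, $(1,0)$ and $(0,1)$, as required.

For $B_4$, $B_4'$ and $B_4''$, we have $K=\{z\in H:\|\Phi_z-\Phi_{(0,1)}\|_\infty\le d\}$ with some $d\in(0,1)$. This set is closed and bounded away from $s=0$, and it is convex by the proof of Lemma \ref{la:lin}(b). Put $t_0=-\ln(1-d)$. Evaluation at $x=0$ gives $a\le t_0s$ on $K$. The points $(t_0s,s)$ with $1-d\le s\le1$ belong to $K$, because $e^{-x}-(1-d)e^{-x/s}$ then decreases from $d$ to $0$ on $[0,\infty)$. So $K$ has an edge with normal $(1,-t_0)$.

Furthermore, this set contains $(0,s')$ for some $s'>1$. The function $e^{-x/s'}-(1-d)e^{-x/(1-d)}$ has value $d$ and positive derivative at $0$. Hence $w>d$, that is, $t_0<T(0)$, and this edge is also as required.

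Now let $z_0$ be a relative interior point of the edge, normalize $v$, and put $K_\varepsilon=\conv(K\cup\{z_0+\varepsilon v\})$. For small $\varepsilon>0$, we have $K_\varepsilon\subset H$, and the added triangle gives $\nu(K_\varepsilon)\ge1-p+c\varepsilon$ with $c>0$. On the unit circle, the support function grows by at most $\varepsilon$, and only within distance $O(\varepsilon)$ of $v$. Thus $D(K_\varepsilon)\le w$ and $L(K_\varepsilon)\le L(K)+o(\varepsilon)$.

If $K$ is bounded, apply (\ref{eq:shr}) to $K_\varepsilon$ with $\delta=c'\varepsilon$, where $c'>0$ is a small constant. For small $\varepsilon$, the resulting set $K'$ satisfies
\[\nu(K')\ge1-p,\qquad L(K')<L(K),\qquad D(K')<w.\]
If $K$ is unbounded, then $L(K)=\infty$. The same three relations follow by slightly shrinking a convex body in $K_\varepsilon$ of measure greater than $1-p$. In both cases take $B'=B(K')$ and use Lemma \ref{la:lin}(a) and Theorem \ref{th:main}(ii). \qed

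\subsection{Proof of Theorem \ref{th:area}}
\emph{Existence.} Since $(a,s)\mapsto\int_0^\infty|st-a|e^{-t}dt$ is a norm, $L$ dominates a multiple of the Euclidean diameter. The closure $K$ of $K_A$ in $\R^2$ is therefore a convex body, and $h_K(v_0)=0$ by (\ref{eq:wall}). We have $L(K)=\int h_K\,d\omega$ for the finite, atomless measure $\omega$ on the circle defined by
\[\int\varphi\,d\omega=\int_0^\infty[\varphi(-1,t)+\varphi(1,-t)]e^{-t}\,dt.\]
Let $\varphi(v_0)=0$ and $\int\varphi\,d\omega=0$. Then $K[\varepsilon\varphi]\subset\{a\ge0\}$ and $L(K[\varepsilon\varphi]\cap H)\le\ell_p$. Hence $\nu(K[\varepsilon\varphi])\le1-p$ by (\ref{eq:wall}), and (\ref{eq:var}) yields $\int\varphi\,dS_K=0$. It follows that, for some constant $\kappa$,
\begin{equation}\label{eq:EL}
S_K=\kappa\,\omega\qquad\text{off }\{v_0\}.
\end{equation}
Here $\kappa>0$, because $\partial K$ has positive length in $\{a>0,s>0\}$.

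For $0<t<\infty$, an edge with normal $\pm(-1,t)$ would be an atom of $S_K$. The corresponding faces are therefore points $z_\pm(t)$. They are continuous and monotone in $t$, have limits at $0$ and $\infty$, and satisfy $da_\pm=t\,ds_\pm$. Equation (\ref{eq:EL}) becomes $f(z_\pm)\,ds_\pm=\pm\kappa e^{-t}dt$. So $s_\pm$ is strictly monotone, hence positive on $(0,\infty)$, and (\ref{eq:odeA}) follows.

Suppose that $s_-(\infty)=\min_Ks$ is zero. Then $ts_-(t)\le a_-(t)-a_-(\infty)\to0$. Since $f(a,s)\le Ce^{-1/s}$, we obtain the contradiction
\[\kappa e^{-t}=\int_t^\infty f(z_-)\,|ds_-|\le Cs_-(t)e^{-1/s_-(t)}=o(e^{-t}).\]
Thus $K=K_A$, and $f>0$ on $K$. By (\ref{eq:EL}), the boundary arc from $z_+(\infty)$ to $z_-(0)$ has length zero. The arc from $z_-(\infty)$ to $z_+(0)$ has normal $v_0$ almost everywhere, so it lies on $a=0$. This is (\ref{eq:bcA}).

Finally, $f=-\partial_a(sf/n)$, and $sf(0,s)/n$ is the density of $\sigma/\hsi=m/Y_1$. Integrating over the horizontal sections of $K$ and using (\ref{eq:odeA}) shows that the left-hand side of (\ref{eq:levA}) equals $\nu(K)$. The boundaries of $B_A$ follow from $u_K=ts_+-a_+$ and $l_K=ts_--a_-$.

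\emph{Uniqueness.} Take any solution. Over the interval $0\le a\le a_+(\infty)$, the curve $z_+$ is the graph of a concave function and $z_-$ is the graph of a convex function. By (\ref{eq:bcA}), these graphs and the line $a=0$ bound a convex body $K\subset H$. It satisfies (\ref{eq:EL}), $h_K(v_0)=0$ and $\nu(K)=1-p$. Inequality (\ref{eq:tan}) with $K'=K_A$ gives
\[0\le\int(h_{K_A}-h_K)\,dS_K=\kappa\,(\ell_p-L(K)).\]
Hence $K=K_A$, which determines $z_\pm$ and $\kappa$. \qed

\subsection{Proof of Theorem \ref{th:mean}}
\emph{Step 1: the coverage profile.} Let $V(x)=\sup\{\nu(K):L(K)\le x\}$. The diameter bound gives $V(x)=O(x^2)$ as $x\to0$. For $x>0$, the supremum is attained by selection and lies in $(0,1)$. Let $K_x$ be the set $K_A$ for the level $V(x)$, with constant $\kappa(x)$. Then $L(K_x)=x$, since otherwise $K_x$ could be enlarged. Also, $V(\ell_p)=1-p$.

By (\ref{eq:tan}) and (\ref{eq:EL}), $V^{-1/k}$ has a supporting line at each $x>0$, with slope $-\kappa(x)V(x)^{-1-1/k}/k$. In the other direction, $V(\rho x)\ge\nu(\rho K_x)$, with equality at $\rho=1$, and (\ref{eq:var}) gives
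\begin{equation}\label{eq:dil}
\frac{d}{d\rho}\nu(\rho K_x)\Big|_{\rho=1}=x\kappa(x).
\end{equation}
So $V^{-1/k}$ is convex and differentiable. Hence $V$ is continuously differentiable with $V'(x)=\kappa(x)>0$.

\emph{Step 2: if $V(x)-\kappa x$ has a local maximum at $x_0>0$, then $V'\ne\kappa$ on $(x_0,\infty)$.} Suppose that $V'(x_1)=\kappa$ for some $x_1>x_0$. Let $h_i$ and $z_\pm^i$ be the support function and the curves of $K_{x_i}$, $i=0,1$. Both pairs of curves solve (\ref{eq:odeA}) with the same $\kappa$. The open set $O=\{h_1>h_0\}$ has $\omega(O)>0$, because $x_1>x_0$.

The body $N_\theta=(1-\theta)K_{x_0}+\theta\conv(K_{x_0}\cup K_{x_1})$ has support function $h_0+\theta(h_1-h_0)^+$, which equals $(1-\theta)h_0+\theta h_1$ on $O$. Its boundary point with normal $\pm(-1,t)\in O$ is therefore $z_\pm^\theta=(1-\theta)z_\pm^0+\theta z_\pm^1$, and $z_\pm^0(t)\ne z_\pm^1(t)$ there. For $0<\theta<1$, strict convexity of $1/f$ gives
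\[f(z_\pm^\theta)\,|(s_\pm^\theta)'|=\kappa e^{-t}f(z_\pm^\theta)\Big[\frac{1-\theta}{f(z_\pm^0)}+\frac{\theta}{f(z_\pm^1)}\Big]>\kappa e^{-t}.\]
By (\ref{eq:var}),
\[\frac{d}{d\theta}\big[\nu(N_\theta)-\kappa L(N_\theta)\big]=\int_O(h_1-h_0)\,d(S_{N_\theta}-\kappa\omega)>0.\]
Thus $V(L(N_\theta))-\kappa L(N_\theta)>V(x_0)-\kappa x_0$, while $L(N_\theta)\to x_0$ as $\theta\to0$. This contradicts local maximality.

\emph{Step 3: the shape of $V$.} By Step 2, $V'$ is not constant on any interval. Nor are there $x'<x''<x'''$ with $V'(x'')<\kappa<\min\{V'(x'),V'(x''')\}$. Otherwise $V(x)-\kappa x$ would have a local maximum in $(x',x'')$ and a critical point in $(x'',x''')$. Moreover, $V'$ takes arbitrarily small values near $0$ and near $\infty$. Hence $V$ is first strictly convex and then strictly concave.

It follows that $V(x)/x$ has a unique maximum point $x^\circ$, which lies in the concave part and satisfies $x^\circ V'(x^\circ)=V(x^\circ)$. The tangent at any $x\ge x^\circ$ has non-negative intercept and dominates $V$ on $[0,\infty)$. Put $\tau=V(x^\circ)$.

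\emph{Step 4: the bound on $\tau$.} Let $K=K_{x^\circ}$, $I=1_K(Z)$, and
\[\xi_1=Y_1-m+1,\qquad\xi_2=Y_1(Y_1+Y_2-m-1).\]
Differentiating $\nu(\rho K)=\int_K\rho^2f(\rho z)\,dz$ and using (\ref{eq:dil}) gives $E[\xi_1I]=\tau$. Translations along the $s$-axis preserve $L$, so $\int_K\partial_sf=0$, which means $E[\xi_2I]=0$. Both variables are centered, and the moments of the gamma distribution give
\[E\xi_1^2=m-1,\qquad E\xi_1\xi_2=m(m-1),\qquad E\xi_2^2=m(m-1)(m+3).\]
Hence $\xi_1-\xi_2/(m+3)$ has variance $3(m-1)/(m+3)$ and covariance $\tau$ with $I$. The Cauchy-Schwarz inequality yields
\[\tau^2\le\frac{3(m-1)}{m+3}\,\tau(1-\tau),\qquad\text{that is,}\qquad\tau\le\frac{3(m-1)}{4m}.\]

\emph{Step 5: the minimax bound.} Let $1-p\ge\tau$, and let $c+\kappa x$ be the tangent of $V$ at $\ell_p$. Since $c\ge0$ and $V\le1$, we have $V(x)\le c+\kappa\min\{x,1/\kappa\}$. For a band $B$ of level $1-p$, put $U=\min\{A(B)/\hsi,1/\kappa\}$. Lemma \ref{la:lin}(a) and (\ref{eq:tv}) give
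\[c+\kappa\ell_p=1-p\le\mathbb Q_N(B\text{ covers }Z)+o(1)\le c+\kappa E_{\mathbb Q_N}U+o(1).\]
Write $Z=(a,s)$ and fix $b>0$. Using (\ref{eq:tv}) again, together with independence under $\mathbb Q_N$,
\[\sup_{\bvt}\frac{E_{\bvt}A(B)}\sigma\ge E_{\mathbb P_N}\big[U\min\{1/s,b\}\big]\ge\ell_p\int\min\{1/s,b\}\,d\nu-o(1).\]
Let $N\to\infty$ and then $b\to\infty$. Since $\int s^{-1}d\nu=E_{\bvt}\hsi/\sigma=(m-1)/m$, the bound follows, and $B_A$ attains it.

If $1-p<\tau$, report $B(K_{x^\circ})$ with probability $(1-p)/\tau$ and the empty set otherwise. This band has level $1-p$ and smaller expected area, because $x^\circ V(\ell_p)/V(x^\circ)<\ell_p$. \qed

\subsection{Proof of Theorem \ref{th:width}}
Note that $T'(t)=1/(1-we^t)>1$ and $T''>0$. Write $\Delta_K=l_K\circ T-u_K$.

\emph{Existence.} Let $w=w_p<1/2$ and $K=K_W$. By (\ref{eq:wall}) and (\ref{eq:lin}) at $t=0$, we have $a\le T(0)s$ on $K$. Since $w<1/2$, there is a $t$ with $T(0)<t<-\ln w$. For this $t$, (\ref{eq:lin}) gives $s(t-T(0))\le s'T(t)$ for all $(a,s),(a',s')\in K$. Hence $K$ is a convex body in $H$.

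Let $J$ be the zero set of $\Delta_K\ge0$. As $t\uparrow-\ln w$, $\Delta_K/T$ tends to $\min_Ks>0$. So $J$ is compact, and $\Delta_K\ge c(1+T)$ with some $c>0$ outside any given neighborhood of $J$. Suppose that $\varphi(v_0)=0$ and that $\varphi(-1,t)+\varphi(1,-T(t))=0$ for $t$ near $J$. For small $|\varepsilon|$, the set $K[\varepsilon\varphi]$ then lies in $H$ and satisfies (\ref{eq:lin}). By (\ref{eq:wall}) and (\ref{eq:var}), $\int\varphi\,dS_K=0$. This has two consequences.
\begin{itemize}
\item[(1)] $S_K$ is concentrated on $v_0$ and the directions $(-1,t)$ and $(1,-T(t))$ with $t\in J$. To see this, take $\varphi$ vanishing near these directions.
\item[(2)] For Borel sets $\Lambda\subset(0,-\ln w)$, the boundary parts with normals $(-1,t)$, $t\in\Lambda$, and $(1,-T(t))$, $t\in\Lambda$, carry the same integral $\eta(\Lambda)$ of $f\,|ds|$. To see this, take $\varphi(-1,t)=-\varphi(1,-T(t))$ compactly supported in $(0,-\ln w)$, and $\varphi=0$ elsewhere.
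\end{itemize}

Let $t\in J$ with $t>0$. Then $\Delta_K$ has a minimum at $t$, while the derivatives of $l_K\circ T$ and $-u_K$ can only jump downwards. Both functions are therefore differentiable at $t$. Together with (1), this shows that for all $0<t<-\ln w$ the faces with normals $(-1,t)$ and $(1,-T(t))$ are points $z_+(t)$ and $z_-(t)$. They are continuous in $t$ and extend to $t=0$ by limits. They satisfy
\begin{equation}\label{eq:sti}
dz_+=\frac{(t,1)}{f(z_+)}\,d\eta,\qquad dz_-=-\frac{(T,1)}{f(z_-)}\,d\eta,\qquad s_+=T's_-\ \text{ on }J\setminus\{0\}.
\end{equation}

The measure $\eta$ has no atoms. It is non-zero, because the boundary of a convex body cannot have only two normals almost everywhere. Its support lies in $J$ and has no gap. Indeed, $s_\pm$ would be constant on a gap, and $s_+=T's_-$ cannot hold at both ends since $T'$ is strictly increasing. So the support is an interval $[t_1,t_2]$ with $t_1<t_2$. On it, $ds_+=T'ds_-+s_-T''dt$, and (\ref{eq:sti}) gives $d\eta=r\,dt$. This proves (\ref{eq:odeW}) and the first line of (\ref{eq:bcW}).

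If $t_1>0$, then $z_\pm$ are constant on $(0,t_1)$, where $\Delta_K'=T's_--s_+<0$. Hence $0\notin J$ in this case. By (1), $\partial K$ consists, in this order, of a segment on $a=0$, the curve $z_+$, a segment with normal $(1,-T(0))$ that is degenerate if $t_1>0$, and the curve $z_-$. This is the second line of (\ref{eq:bcW}), with $\lambda t_1=0$.

Integration over horizontal sections, as for (\ref{eq:levA}), shows that the left-hand side of (\ref{eq:levW}) is $\nu(K)$. Its last term comes from the segment with normal $(1,-T(0))$, on which $e^{-na/s}=(1-w)^n$ if $\lambda>0$.

\emph{Uniqueness.} Take any solution of (\ref{eq:odeW})--(\ref{eq:levW}). The curve $z_+$ is a concave graph over $0\le a\le a_+(t_2)$. The curve $z_-$, continued by the segment from $z_-(t_1)$ to $z_+(t_2)$, is a convex graph over the same interval. Since $s_-(t_2)<s_-(t_1)<s_+(t_1)$, they bound, together with $a=0$, a convex body $K$. By (\ref{eq:levW}), $\nu(K)=1-p$.

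By (\ref{eq:odeW}), $\Delta_K'=T's_--s_+$ is constant on $[t_1,t_2]$, so (\ref{eq:bcW}) gives $\Delta_K=\Delta_K'=0$ there. For $t<t_1$, the values $u_K(t)$ and $l_K(T(t))$ are attained at $z_+(t_1)$ and $z_-(t_1)$. For $t>t_2$, they are attained at $z_+(t_2)$ and $z_-(t_2)$. On both outer intervals $\Delta_K$ is thus convex, with value and slope zero at the junction, and hence non-negative. Therefore $D(K)=w$ and $w_p\le w<1/2$. In particular, $K_W$ is a convex body.

Put $K'=(K+K_W)/2$. Then $\Delta_{K'}\ge0$ and $h_{K'}(v_0)=h_K(v_0)=0$. Let $\eta_0\ge0$ be the integral of $f\,|ds|$ over the segment with normal $(1,-T(0))$; it vanishes unless $t_1=0$. Then
\[\int(h_{K'}-h_K)\,dS_K=-\int_{t_1}^{t_2}\Delta_{K'}\,r\,dt-\eta_0\,\Delta_{K'}(0)\le0.\]
By (\ref{eq:tan}), $\nu(K')\le1-p$, and (\ref{eq:mid}) forces $K=K_W$. Since $r>0$, this determines all unknowns.

The sections of $B_W$ follow by inverting $u_K$ and $l_K$, where $l_K$ is attained at $z_+(t_2)$ on all of $[0,T(t_1)]$. \qed

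\end{document}
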